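# Mean Profiles of a Dense Perturbation Screen Generically Identify a Latent Gaussian Causal Graph up to Markov Equivalence, Without an Invertible Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for latent causal models of perturbation data usually assume that a cell's latent state can be read back from its expression. Sequencing is too lossy for that. Moreover, the models are scored on mean profiles, where they often lose to an additive baseline. We give guarantees that use mean profiles alone. Our model has at least two linear Gaussian responsive programs, an unperturbed background, and an unknown decoder that may be noisy and many-to-one, subject to a generic condition on its means. If the unknown parameters of the single perturbations are dense in some ball, then every minimal fit with bounded parameters and an injective mean map recovers both latent dimensions and the causal graph up to Markov equivalence. When perturbations add in the structural parameters, we characterize exactly the graphs for which such fits always predict unseen combinations. For an analytic decoder class with $D$ parameters, $D+1$ generic conditions can replace the dense screen. Finally, we consider perturbations of size $\varepsilon$ that change only the intercepts and the weights on a nontrivial background. With known latent dimensions, polynomially many generic single-perturbation means, measured to accuracy $\delta$, improve on the additive baseline's error order $\varepsilon^2$ precisely when $\delta=o(\varepsilon^3)$.

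## 1 Introduction

A genetic screen can test thousands of single perturbations, but only a small share of their combinations. Latent causal models aim to supply the rest. They infer how each perturbation changes a few cellular programs and then compose the changes. It is therefore important to know when the single perturbations determine the result.

**Related works.** Identifiability is known for polynomial decoders (Zhang et al., 2023), general injective decoders (Buchholz et al., 2023; Ng et al., 2026) and weight-variant models (Liu et al., 2026). Von Kügelgen et al. (2025) prove extrapolation for additive latent shifts. Our starting point is the cDAG-VAE paper (Anonymous; see also Jiang et al., 2026). It adds an unperturbed block of programs whose influence on the responsive block changes with the perturbation. All of these results assume an invertible decoder, at most followed by noise that can be deconvolved. App. A gives further background.

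**Motivations.** A sequenced cell is a sparse random sample of its transcripts, and it cannot be measured twice. Neither invertibility nor the paired cells used in the cDAG-VAE theorem are therefore available. A screen does estimate the *pseudobulk* profile, the mean expression under each condition. On these profiles, adding the two single effects often predicts a double perturbation better than a latent model does (Ahlmann-Eltze et al., 2025; Anonymous, Table 13). We ask whether mean profiles carry the latent causal model at all, and when they can beat addition.

**Contributions.** *A Model Without Invertibility (§2).* We keep the latent equations of cDAG-VAE, with at least two responsive programs. We drop invertibility, pairing and the requirement of an empty graph at control. *Identifiability from Means (§3).* For a generic decoder and a dense screen, minimal fits recover the latent dimensions and the Markov equivalence class. *An Exact Criterion for Prediction (§3).* In the same setting, with additive composition, combinations are always determined if and only if the graph is *rigid*, a condition checked by d-separation. Finite generic screens suffice for finite-dimensional analytic decoder classes. *A Sharp Threshold (§4).* For weak perturbations of the intercepts and background weights, we find the accuracy needed to beat the additive baseline.

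The idea is that averaging makes the mean of every gene obey the same linear differential equations in the perturbation parameters. Gaussian noise gives a heat equation, and the unperturbed programs give John's equations from tomography. These equations can be seen in the unlabelled set of profiles, and very few changes of coordinates preserve them.

## 2 Problem Setup: A Latent Causal Model Seen Through Its Means

### 2.1 Latent Causal Modeling with a Lossy Decoder

Let $\mathbf z_\iota\in\mathbb R^k$, $k\ge0$, be the unperturbed programs. Let $\mathbf z_\nu\in\mathbb R^r$, $r\ge2$, be the responsive programs, and put $\mathbf z=(\mathbf z_\iota,\mathbf z_\nu)$. A *model* is given by

$$\mathbf z_\iota\sim P_\iota,\qquad \mathbf z_\nu:=\mu+\lambda\mathbf z_\iota+\Lambda\mathbf z_\nu+\mathbf n,\qquad \mathbf n\sim\mathcal N(0,\operatorname{diag}\beta),\qquad \mathbb E[\mathbf x\mid\mathbf z]=g(\mathbf z),\tag{1}$$

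where

- $P_\iota$ is any sub-Gaussian law with a density, and $\mathbf n$ is independent of $\mathbf z_\iota$;
- $\Lambda_{ji}=0$ unless $i\to j$ in a directed acyclic graph (DAG) $G$;
- the law of $\mathbf x\in\mathbb R^{d_x}$ given $\mathbf z$ is the same under all conditions. It is arbitrary except that $g$ is measurable and $\|g(\mathbf z)\|\le Ce^{C\|\mathbf z\|}$.

Any number of further background variables can be absorbed into this conditional law, provided they do not enter the structural equation.

Perturbations change $\theta=(\mu,\lambda,\Lambda,\beta)$. This parameter ranges over $\Theta=\mathbb R^{p-r}\times(0,\infty)^r$, where $p=r(k+2)+\#\text{edges}(G)$. The *pseudobulk map* is $F(\theta)=\mathbb E_\theta[\mathbf x]$. Given $\mathbf z_\iota=s$, the responsive block has the density $p_\theta(\cdot\mid s)$ of $\mathcal N(m+Bs,\Sigma)$, with *reduced form*

$$(m,B)=(I-\Lambda)^{-1}(\mu,\lambda),\qquad \Sigma=(I-\Lambda)^{-1}\operatorname{diag}(\beta)(I-\Lambda)^{-\top}.$$

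A *screen* is a set $\mathcal U$ of conditions, consisting of a control $u_0$ and single perturbations. We observe only the vectors $F(\theta(u))$, $u\in\mathcal U$. The parameters $\theta(u)$ and all parts of the model are unknown. We assume that a finite combination $S\subset\mathcal U$ has parameter

$$\theta(S)=\theta(u_0)+\sum_{u\in S}\big(\theta(u)-\theta(u_0)\big),\tag{2}$$

whenever this lies in $\Theta$. Since $F$ is nonlinear, Eq. (2) allows genetic interactions.

### 2.2 Theoretical Target: Identifiability and Prediction

**Definition 2.1** (Fit). A *fit* is a model of the form (1), marked by tildes, together with parameters satisfying $\tilde F(\tilde\theta(u))=F(\theta(u))$ for all $u$. We require that $\tilde F$ is injective and that the $\tilde\theta(u)$ lie in a compact subset of $\tilde\Theta$. A fit is *minimal* if $(\tilde p,\tilde k)$ is lexicographically least among all fits. It *predicts all combinations* if $\tilde F(\tilde\theta(S))=F(\theta(S))$ whenever both sides are defined.

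**Definition 2.2** (Linear Gaussian equivalence). This is a map between reduced forms of the type

$$m=A(\tilde m+\tilde Bc)+m_0,\qquad B=A\tilde BU+B_0,\qquad \Sigma=A\big(\tilde\Sigma+[\tilde B\ \ I]\,N\,[\tilde B\ \ I]^\top\big)A^\top,\tag{3}$$

with constant coefficients, $A$ and $U$ invertible, and $N$ symmetric.

Such maps arise from block-triangular affine changes of the latent variables. For a Gaussian background, they also arise from blurring the latent variables with a fixed Gaussian noise.

## 3 Theory: Identifiability from Mean Profiles

### 3.1 Assumptions on the Decoder and the Screen

Let $\rho$ be the largest dimension, over $\theta\in\Theta$, of the span of the first and second $\theta$-derivatives of $p_\theta(z\mid s)$, viewed as functions of $(s,z)$. Thus $\rho\le p(p+3)/2$.

**Assumption 3.1** (Regular readout). *The map $F$ is injective, and at some $\theta$ its first and second partial derivatives span a space of dimension $\rho$.*

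This assumption concerns population means. It does not require that $\mathbf x$, or even $g(\mathbf z)$, determines $\mathbf z$.

**Proposition 3.1.** *If $d_x\ge p(p+3)/2$, then for every $g$ and almost every polynomial map $\pi$ of degree at most four, $g+\pi$ satisfies Asm. 3.1. If $P_\iota$ is Gaussian, some $g$ with only finitely many values satisfies Asm. 3.1.*

**Assumption 3.2** (Dense screen). *The parameters $\theta(u)$ form a dense subset of an open ball $\Omega$, which may be arbitrarily small, with $\overline\Omega\subset\Theta$.*

Some perturbations must act on several programs. Take $k=0$, the empty graph, and $\mu=0$ at control. Adding $z_{\nu,1}z_{\nu,2}$ to a coordinate of $g$ changes no single-target mean, yet it changes the means of combinations.

### 3.2 Rigid Graphs

An edge $i\to j$ is *covered* if $\mathrm{pa}(j)=\mathrm{pa}(i)\cup\{i\}$. Fix a topological order. For each node $l$ and each earlier node $w\notin\mathrm{pa}(l)$, put

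$$K(l,w)=\{w\}\cup\{a\in\mathrm{pa}(l):\ a\text{ and }w\text{ are not d-separated by }\mathrm{pa}(l)\setminus\{a\}\}.$$

A pair $\{i,j\}$, with $i=j$ allowed, is *constrained* if, for some such $(l,w)$, one member lies in $\{l\}\cup\mathrm{pa}(l)$ and the other lies in $K(l,w)$. By Lem. B.3, this means that the graph restricts the entry $\Sigma_{ij}$, so the choice of order is immaterial.

**Definition 3.1** (Rigidity). $G$ is *rigid* if it has no covered edge and every pair is constrained, except the pairs $\{j,j\}$ with $j$ a sink.

The empty graph is rigid. So is every layered graph whose layers have at least two nodes and whose consecutive layers are fully connected: nonadjacent pairs are always constrained, and taking $l,w$ in one layer handles the rest. Chains, complete DAGs and the collider $1\to3\leftarrow2$ are not rigid.

### 3.3 Identifiability Results

**Theorem 3.1** (Identifiability from means). *Under Asms. 3.1 and 3.2, the true model is a minimal fit, and every minimal fit satisfies:*

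1. *(Dimensions.) $\tilde r=r$ and $\tilde k=k$.*
2. *(Graph.) After relabelling its nodes, $\tilde G$ is Markov equivalent to $G$.*
3. *(Perturbations.) One linear Gaussian equivalence maps $\tilde\theta(u)$ to $\theta(u)$ for all $u$.*

**Theorem 3.2** (Criterion for prediction). *Suppose Asm. 3.2 holds.*

1. *If $G$ is rigid and Asm. 3.1 holds, every minimal fit predicts all combinations.*
2. *If $G$ is not rigid, there are a polynomial decoder satisfying Asm. 3.1 and a minimal fit that mispredicts a double perturbation.*

**Theorem 3.3** (Finite screens). *Suppose Asm. 3.1 holds. Fix $\tilde r,\tilde k,\tilde G,\tilde P_\iota$ with $(\tilde p,\tilde k)\le(p,k)$ lexicographically. Fix a class of decoders, indexed by $\omega$ in an open subset of $\mathbb R^D$, for which $\tilde F_\omega(\tilde\theta)$ is jointly real-analytic; any $D$-dimensional linear space of decoders qualifies.*

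*Let the screen have $M\ge D+1$ conditions. Then, for almost every $(\theta(u))_u\in\Theta^M$, every fit from this class satisfies items 1 and 2 of Thm. 3.1. If $G$ is rigid, every such fit also predicts all combinations.*

*Proof.* See Apps. B.1–B.5. □

*Remark 1.* The conclusion about the graph is optimal, because Markov equivalent graphs give the same family of latent distributions. Observing full distributions, or knowing the decoder, would not improve it.

*Remark 2.* The combinations in Thm. 3.2(1) may have any size and may lie far outside $\Omega$. If the fit also matches the distributions of $\mathbf x$ on the screen, it predicts the full distribution of each combination. To see this, apply the analytic continuation in the proof to $\mathbb E_\theta f(\mathbf x)$ for bounded $f$.

## 4 Approach: Beating the Additive Baseline with Noisy Means

We now allow measurement error and a nonparametric decoder, with finitely many perturbations. In this section, perturbations change only $\mu$ and $\lambda$. The dimensions $r\ge2$ and $k\ge1$ are known. The background and the centered noise need not be Gaussian, but have finite variance.

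After absorbing $\Lambda$ and the control parameters into the decoder, we have

$$F(\theta)=\mathbb E\,g(\mathbf z_\iota,\theta\mathbf y+\mathbf n),\qquad \mathbf y=(1,\mathbf z_\iota),\qquad \theta\in\mathbb R^{r\times(k+1)}.$$

The control is $\theta=0$, and now $p=r(k+1)$. We assume that $F$ can be differentiated under the integral. It then satisfies John's equations

$$\partial_{ia}\partial_{jb}F=\partial_{ib}\partial_{ja}F,\qquad \partial_{ia}=\partial/\partial\theta_{ia}.\tag{4}$$

Let $\mathcal F_L$ be the set of solutions of Eq. (4) on the unit ball with $C^4$ norm less than $L$.

**Assumption 4.1** (Weak screen). *(a) $F\in\mathcal F_L$, and Eq. (4) spans all linear relations among the first and second derivatives of $F$ at $0$. (b) $\theta(u)=\varepsilon w_u$ for finitely many $u$, with $w_0=0$ and $\|w_u\|<L$. No nonzero polynomial of degree at most three vanishes at all the $w_u$.*

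The condition on relations holds, for example, for Gaussian latent variables with $g$ listing all monomials of degree at most four. The polynomial condition holds for $\binom{p+3}{3}-1$ generic single perturbations.

We observe $\hat x_u$ with $\|\hat x_u-F(\varepsilon w_u)\|\le\delta$. The estimator chooses any $\tilde F\in\mathcal F_L$ and any $\tilde w_u$ satisfying

$$\tilde w_0=0,\qquad\|\tilde w_u\|<L,\qquad\|\hat x_u-\tilde F(\varepsilon\tilde w_u)\|\le\delta.$$

For the pair $\{a,b\}$, it predicts $\tilde F(\varepsilon\tilde w_a+\varepsilon\tilde w_b)$.

**Theorem 4.1** (Accuracy threshold). *Under Asm. 4.1, the following hold for all small $\varepsilon$, with positive constants depending only on the true model, the $w_u$ and $L$.*

1. *If $\delta\le\varepsilon^3$, the prediction is within $C(\varepsilon^3+\delta/\varepsilon)$ of $F(\varepsilon w_a+\varepsilon w_b)$.*
2. *Suppose $\mathbb E[(w_a\mathbf y)_1(w_b\mathbf y)_1]\ne0$, which holds for generic $w_a,w_b$. Then a second model satisfying Asm. 4.1 has all its screen means within $\delta$ of the true ones, while its mean under $\{a,b\}$ differs by at least $c\min\{\varepsilon^2,\delta/\varepsilon\}$.*

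*Proof.* See App. B.6. □

*Remark 3.* The additive prediction $\hat x_a+\hat x_b-\hat x_0$ misses the interaction $\varepsilon^2D^2F(0)[w_a,w_b]$. Under worst-case errors in the means, this order can be improved exactly when $\delta=o(\varepsilon^3)$. Measuring the interaction directly needs only $\delta=o(\varepsilon^2)$. Between these two scales, interactions can be measured but cannot be predicted from single-perturbation means.

*Remark 4.* The unperturbed programs are essential here. If $k=0$, Eq. (4) is vacuous, and with Gaussian noise every polynomial $F$ is the mean of a polynomial decoder. Reparametrizing by $\theta\mapsto\theta+\theta_1^2e_2$ then preserves all single-perturbation means and changes generic doubles at order $\varepsilon^2$.

## 5 Conclusion

With a generic decoder and a rich enough screen, mean profiles determine a latent Gaussian causal graph up to Markov equivalence. They always determine the combinations precisely when the graph is rigid.

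The price of dropping invertibility is the screen. We need many more conditions than the theorems for invertible decoders do, and the conditions must act on several programs. We recover perturbation parameters, but not the latent state of an individual cell. Stability under noise is proved only for the submodel of §4. We give no efficient algorithm and report no experiments.

# Appendices

## A Related Work

**Causal models under lossy measurement.** Von Kügelgen et al. (2025) formulate a stochastic decoder but prove their theorems for diffeomorphisms, with an extension to additive noise. Zhang and Li (2026) identify a latent linear DAG from counts under a specified measurement model. Luo et al. (2026) study which causal relations among measured genes survive bulk aggregation. Here the latent variables, the measurement process and the perturbation parameters are all unknown.

**Maps that preserve Gaussian families.** De Palma et al. (2015) classify bounded linear maps that send all Gaussians to Gaussians. They substitute a characteristic function into the heat equation and compare degrees. Step 1 of Lem. B.1 follows their idea, for a map that is only local and is defined only on a DAG model. The linear symmetries of Gaussian DAG models are due to Draisma and Zwiernik (2015).

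**Other tools.** Eq. (4) goes back to John (1938). Step 3 of App. B.6 is a prolongation calculation of the kind used in rigidity theorems for Segre varieties (Landsberg, 1999). The dimension counts in Apps. B.1 and B.5 are in the manner of Sauer et al. (1991) and Sontag (2002).

## B Proofs and Technical Details

### B.1 Preliminaries and Proof of Prop. 3.1

**Covariance models.** Let $\mathcal M_G$ be the set of covariances $\Sigma$ allowed by $G$. The reduced form is an analytic diffeomorphism from $\Theta$ onto $\mathbb R^r\times\mathbb R^{r\times k}\times\mathcal M_G$, whose inverse is given by regression on parents. We identify the two spaces.

The complex Zariski closure $V_G$ of $\mathcal M_G$ is an irreducible cone of dimension $r+\#\text{edges}(G)$. Its real positive definite points are exactly $\mathcal M_G$, since the ordered Markov conditions are polynomial equations.

**Analyticity.** For complex $\theta$ near a real point,

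$$|p_\theta(z\mid s)|\le C\exp\big(-c\|z-\operatorname{Re}(m+Bs)\|^2+\epsilon\|s\|^2\big),$$

where $\epsilon$ is as small as we wish on a small enough neighbourhood. The tail assumptions on $P_\iota$ and $g$ therefore make $F$ real-analytic and justify differentiation under the integral.

**Transfer of relations.** Under Asm. 3.1, the first and second derivatives of $F$ have rank $\rho$ on an open set $\Theta^\circ$ of full measure. They are linear images of the corresponding derivatives of $p_\theta$, which have rank at most $\rho$. Hence:

> **(T)** At each $\theta\in\Theta^\circ$, every linear relation among the first and second derivatives of $F$ also holds for $p_\theta(z\mid s)$, for all $s$ and $z$.

The first derivatives of $p_\theta$ are linearly independent, so $F$ is an immersion on $\Theta^\circ$.

*Proof of Prop. 3.1.* Let $\Phi(\theta)$ list the moments of $\mathbf z$ of degree at most four. A combination of first and second derivatives of $p_\theta$ equals $qp_\theta$ for a polynomial $q$ of degree at most four. If the same combination annihilates $\Phi$, then $\mathbb E_\theta q^2=0$, so $q=0$. Also, the moments of degree at most two determine $(m,B,\Sigma)$. Thus $\Phi$ satisfies Asm. 3.1.

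The decoder $g+\pi$ has pseudobulk map $F+W\Phi$, where $W$ is the coefficient matrix of $\pi$. Since $d_x\ge\rho$, some $\rho\times\rho$ minor of its derivatives at a suitable $\theta$ is a nonzero polynomial in $W$. This gives the rank condition for almost every $W$. The triples $(\theta,\theta',W)$ with $\theta\ne\theta'$ and equal means form a manifold of codimension $d_x>2p$. Its projection to $W$ is null, which gives injectivity.

If $P_\iota$ is Gaussian, so is $\mathbf z$. Its law is determined by the distribution functions of all $z_i$ and $z_i+z_j$ at $0$ and $1$. A finite signed measure that vanishes on all half-spaces is zero, so $\rho$ further half-spaces give rank $\rho$. Let $g$ list the indicators of all these half-spaces. □

### B.2 Local Rigidity

**Lemma B.1.** *Suppose Asm. 3.1 holds. Let $\psi$ be an analytic diffeomorphism from an open subset of $\tilde\Theta$ onto an open subset of $\Theta^\circ$, with $\tilde F=F\circ\psi$. Then $\tilde r=r$ and $\tilde k\ge k$. If $\tilde k=k$, then $\psi$ has the form (3) near each point.*

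*Proof.* Work on a small box in the coordinates $(\tilde m,\tilde B,\sigma)$, where $\sigma=(\tilde\Lambda,\tilde\beta)$. Through $\psi$, the true $m,B,\Sigma$ are functions on this box. Write $\partial_i=\partial/\partial\tilde m_i$ and $\partial_{ia}=\partial/\partial\tilde B_{ia}$, and let $\partial_t$ be any derivative in $\sigma$.

The density of $\mathcal N(\tilde m+\tilde B\tilde s,\tilde\Sigma)$, and hence $\tilde F$, solves

$$\partial_tf=\tfrac12\sum_{i,j}(\partial_t\tilde\Sigma)_{ij}\,\partial_i\partial_jf,\qquad \partial_{ia}\partial_jf=\partial_{ja}\partial_if.\tag{5}$$

By the chain rule, these equations for $F\circ\psi$ are linear relations among the first and second derivatives of $F$. By (T), they also hold for the true conditional density composed with $\psi$. They therefore hold for its moment generating function $e^h$, where

$$h=\xi^\top(m+Bs)+\tfrac12\xi^\top\Sigma\xi,\qquad \xi\in\mathbb R^r,\ s\in\mathbb R^k.$$

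**Step 1 (the heat equation).** The first equation gives a polynomial identity in $(\xi,s)$:

$$\partial_th=\tfrac12\sum_{i,j}(\partial_t\tilde\Sigma)_{ij}\big(\partial_i\partial_jh+\partial_ih\,\partial_jh\big).$$

First take $\partial_t=\sum_j\tilde\beta_j\,\partial/\partial\tilde\beta_j$, so that $\partial_t\tilde\Sigma=\tilde\Sigma\succ0$. The terms of degree four in $\xi$ give $\partial_i\Sigma=0$. The terms of degree two in $s$ give $\partial_iB=0$.

Let $A=\partial m/\partial\tilde m$, with columns $A_i$. It has rank $\tilde r$ because $\psi$ is an immersion. For general $\partial_t$, the remaining terms give

$$\partial_tB=0,\qquad \partial_t\Sigma=A(\partial_t\tilde\Sigma)A^\top,\qquad \partial_tm=\tfrac12\sum_{i,j}(\partial_t\tilde\Sigma)_{ij}\,\partial_i\partial_jm.\tag{6}$$

With the first choice of $\partial_t$, the middle equation shows that $C=A\tilde\Sigma A^\top$ does not depend on $\tilde m$. The $A_i$ span the range of $C$, so each $\partial_i\partial_jm$ lies in that range. Moreover $A^\top C^+A=\tilde\Sigma^{-1}$, where $C^+$ is the pseudoinverse.

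Differentiating this last identity in $\tilde m_i$ shows that $(\partial_i\partial_jm)^\top C^+A_l$ is antisymmetric in $(j,l)$. It is also symmetric in $(i,j)$, so it vanishes. Hence $\partial_i\partial_jm=0$, and Eq. (6) gives $\partial_tm=0$. Thus

$$m=A\tilde m+b,\qquad \Sigma=A\tilde\Sigma A^\top+T,$$

where $A$, $b$, $B$ and $T$ depend only on $\tilde B$.

**Step 2 (the background equations).** The linear forms $\eta_j=\xi^\top A_j=\partial_jh$ are independent. The second equation in (5) says that

$$\xi^\top\partial_{ia}A_j+\eta_j\,\partial_{ia}h\quad\text{is symmetric in }(i,j).\tag{7}$$

We use the following consequence of $\tilde r\ge2$: polynomials $f_i$ in $\xi$ that satisfy $\eta_jf_i=\eta_if_j$ have the form $f_i=\eta_if$ for a single polynomial $f$.

The terms of degree one in $\xi$ give $\partial_{ia}A_j=\partial_{ja}A_i$. Let $v$ be $b$, a column of $A$, or a column of $B$. In the terms of degree two, comparing coefficients of $1$, $\tilde m$ and $s$ gives

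$$\partial_{ia}v=c_a(v)A_i$$

for scalar functions $c_a(v)$. Therefore $c_a(A_j)A_i=c_a(A_i)A_j$. This forces $c_a(A_j)=0$, so $A$ is constant.

Equality of mixed partials now gives $(\partial_{ja'}c_a)A_i=(\partial_{ia}c_{a'})A_j$. Taking $i\ne j$ shows that each $c_a(v)$ is constant. Hence

$$m=A(\tilde m+\tilde Bc)+m_0,\qquad B=A\tilde BU+B_0,\qquad U\in\mathbb R^{\tilde k\times k}.$$

Since $\psi$ is open, $m$ and $B$ range over open sets. So $A$ is invertible and $U$ has rank $k$. This proves $\tilde r=r$ and $\tilde k\ge k$.

**Step 3 (the covariance term).** The terms of degree three in Eq. (7) give

$$\xi^\top(\partial_{ia}T)\xi=2\eta_i\ell_a,\tag{8}$$

where each $\ell_a$ is linear in $\xi$. Equality of mixed partials gives $\eta_i\,\partial_{ja'}\ell_a=\eta_j\,\partial_{ia}\ell_{a'}$ for all indices. Thus $\partial_{ja'}\ell_a=N_{aa'}\eta_j$, with $N_{aa'}$ symmetric and independent of $j$. The argument used for $c_a$ shows that $N_{aa'}$ is constant.

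Integrating twice, $\xi^\top T\xi$ is a fixed quadratic form in $(\tilde B^\top\eta,\eta)$, where $\eta=A^\top\xi$. This is Eq. (3). □

### B.3 Proof of Thm. 3.1

Let $\mathcal L_G$ be the linear space of symmetric matrices $T$ such that $V_G+tT=V_G$ for all $t\in\mathbb C$.

**Lemma B.2.** *In Lem. B.1, suppose $\tilde k=k$. Then $AV_{\tilde G}A^\top=V_G$ and $T(\tilde B)\in\mathcal L_G$. After relabelling, $\tilde G$ is Markov equivalent to $G$.*

*Proof.* The two models share $p$, $r$ and $k$, so $V_{\tilde G}$ and $V_G$ have equal dimension. Fix $\tilde B$ and put $Y=AV_{\tilde G}A^\top$. An open piece of $\mathcal M_{\tilde G}$ is Zariski dense in $V_{\tilde G}$, so $Y+T=V_G$.

Both $Y$ and $V_G$ are cones. For $X\in Y$ and $t\ne0$, we therefore have $X+tT=t(X/t+T)\in V_G$. Letting $t\to0$ gives $Y\subset V_G$. Hence $Y=V_G$ and $T\in\mathcal L_G$.

Let $H\subset\mathrm{GL}_r(\mathbb C)$ be the algebraic group that preserves $V_G$ under congruence. The diagonal torus $\mathbb T$ preserves every DAG variety. So $\mathbb T$ and $A\mathbb TA^{-1}$ are both maximal tori of $H$.

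Maximal tori of a linear algebraic group are conjugate (Borel, 1991, §11.3). Hence $JA$ normalizes $\mathbb T$ for some $J\in H$, which makes $JA$ a scaled permutation. A permutation therefore maps $V_{\tilde G}$ onto $V_G$, and $\mathcal M_{\tilde G}$ onto $\mathcal M_G$. DAGs with the same Gaussian model are Markov equivalent. □

*Proof of Thm. 3.1.* Consider a fit with $\tilde p\le p$ whose parameters lie in a compact set $\mathcal K$. Density gives $F(\Omega)\subset\tilde F(\mathcal K)$. So $\varphi=\tilde F^{-1}\circ F:\Omega\to\mathcal K$ is continuous and injective. By invariance of domain, $\tilde p=p$ and $\varphi$ is open.

Since $F$ is an immersion on $\Theta^\circ$, the inverse $\psi=\varphi^{-1}$ is analytic on $\varphi(\Omega\cap\Theta^\circ)$. By Sard's theorem, it is a local diffeomorphism somewhere. Lem. B.1 gives $\tilde r=r$ and $\tilde k\ge k$. The true model is thus minimal, and every minimal fit has $\tilde k=k$. Lem. B.2 gives item 2.

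For item 3, let $\chi$ be the inverse of the local map (3). It is polynomial in $(m,B,\Sigma)$. By analyticity, its covariance component lies in $V_{\tilde G}$ throughout $\Theta$. Let $\Omega_0\ne\emptyset$ be the interior of the set where $\varphi=\chi$.

Let $\theta_1\in\Omega\cap\overline{\Omega_0}$. Continuity gives $\chi(\theta_1)=\varphi(\theta_1)$, whose covariance is positive definite. So $\chi$ maps a ball around $\theta_1$ into $\tilde\Theta$. On that ball, $\tilde F\circ\chi=F$ by analyticity, and then $\chi=\varphi$ by injectivity. Thus $\Omega_0$ is open and closed in $\Omega$, and equals $\Omega$. □

### B.4 Proof of Thm. 3.2

Write $E_{ij}=e_ie_j^\top+e_je_i^\top$.

**Lemma B.3.** *$\mathcal L_G$ is spanned by the matrices $E_{ij}$ of the unconstrained pairs.*

*Proof.* The space $\mathcal L_G$ is invariant under the diagonal torus, which acts on the $E_{ij}$ with distinct characters. So $\mathcal L_G$ is spanned by some of the $E_{ij}$. Moreover, $E_{ij}\in\mathcal L_G$ exactly when this constant vector field is everywhere tangent to $\mathcal M_G$.

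Inside the positive definite cone, $\mathcal M_G$ is cut out by the partial covariances

$$f_{lw}=\operatorname{Cov}(z_l,z_w\mid z_{\mathrm{pa}(l)}),$$

for $(l,w)$ as in §3.2. Their differentials are $df_{lw}(X)=v_l^\top Xv_w$. Here $v_l$ and $v_w$ are the coefficient vectors of the residuals of $z_l$ and $z_w$ after regression on $z_{\mathrm{pa}(l)}$.

Besides $X_{lw}$, the form $df_{lw}$ involves only entries indexed by an edge or by nodes preceding $l$. The differentials are therefore independent, and their common kernel is the tangent space. We have

$$df_{lw}(E_{ij})=v_l(i)v_w(j)+v_l(j)v_w(i).$$

On $\mathcal M_G$, $v_l=e_l-\sum_{a\in\mathrm{pa}(l)}\Lambda_{la}e_a$, and $v_w$ does not depend on the free parameters $\Lambda_{la}$. So the two products cannot cancel identically unless both vanish identically.

A partial correlation vanishes throughout a Gaussian DAG model exactly when the corresponding d-separation holds (Spirtes et al., 2000). Hence $v_w(a)\not\equiv0$ exactly for $a\in K(l,w)$. The lemma follows. □

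**Lemma B.4.** *In Lem. B.1, suppose $\tilde k=k$ and $G$ is rigid. Then $\psi$ is locally an invertible affine map of the structural parameters. After relabelling, each $\beta_j$ is an increasing affine function of $\tilde\beta_j$.*

*Proof.* By Lems. B.2 and B.3, $T(\tilde B)$ is diagonal and supported on sinks. The $\eta_i$ span all linear forms, so Eq. (8) makes $\xi_j\ell_a$ a diagonal quadratic form for every $j$. Since $r\ge2$, this forces $\ell_a=0$. Thus $T$ is constant.

Two DAGs are Markov equivalent exactly when a sequence of covered edge reversals connects them (Chickering, 1995). So $G$ is alone in its class, and we may relabel so that $\tilde G=G$. Then $A$ preserves $\mathcal M_G$.

Put $\overline{\mathrm{ch}}(j)=\{j\}\cup\mathrm{ch}(j)$. For a DAG that is alone in its class, Draisma and Zwiernik (2015, Thm. 1.4) show that the real stabilizer of $\mathcal M_G$ is generated by the graph automorphisms and the normal subgroup

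$$\{A\in\mathrm{GL}_r(\mathbb R):\ A_{ji}=0\text{ unless }\overline{\mathrm{ch}}(j)\subset\overline{\mathrm{ch}}(i)\}.$$

After a further relabelling, $A$ and $A^{-1}$ lie in this subgroup. Let $\Delta$ be the diagonal part of $A$. The matrix $R=\Delta(I-\tilde\Lambda)A^{-1}$ has unit diagonal, and $R_{li}\ne0$ implies $l\in\overline{\mathrm{ch}}(i)$. In particular, $Re_j=e_j$ for every sink $j$. So

$$R\Sigma R^\top=\Delta^2\operatorname{diag}\tilde\beta+T,$$

which is diagonal. By uniqueness of the structural parameters, $I-\Lambda=R$, and this diagonal matrix is $\operatorname{diag}\beta$. Finally,

$$(\mu,\lambda)=R(m,B)=\Delta(\tilde\mu+\tilde\lambda c,\ \tilde\lambda U)+R(m_0,B_0).$$

All these expressions are affine in $\tilde\theta$. □

*Proof of Thm. 3.2(1).* The map $\varphi$ of App. B.3 is analytic on $\Omega$. By Lem. B.4, it is affine, so we extend it to $\mathbb R^p$. Then $\tilde F\circ\varphi=F$ on the convex set $\Theta\cap\varphi^{-1}(\tilde\Theta)$, by analyticity. Eq. (2) gives $\tilde\theta(S)=\varphi(\theta(S))$, which proves the claim. □

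*Proof of Thm. 3.2(2).* Let $g$ list all monomials of degree at most four. By App. B.1, it satisfies Asm. 3.1. Its pseudobulk map extends to an injective polynomial in $(m,B,\Sigma)$ over all symmetric $\Sigma$.

It suffices to construct a fit with the same $(p,k)$ and with $\tilde\theta(u)=\varphi(\theta(u))$, where $\varphi$ is analytic and not affine. Indeed, suppose this fit predicted all doubles. Injectivity and density would give

$$\varphi(\theta+\theta'-\theta_0)=\varphi(\theta)+\varphi(\theta')-\varphi(\theta_0)$$

near $\theta_0=\theta(u_0)$. Differentiating in $\theta$ and $\theta'$ would give $D^2\varphi=0$.

*Case 1: an edge $i\to j$ is covered.* Reverse it, keeping the decoder and all reduced forms. Then $\tilde\beta_j=\beta_j+\Lambda_{ji}^2\beta_i$, which is not affine.

*Case 2: a pair $\{i,j\}$ is unconstrained, and either $i\ne j$ or $i$ has a child.* Keep $G$, $m$ and $B$, and set $\tilde\Sigma=\Sigma+tE_{ij}$ for a small $t>0$. By Lem. B.3, this maps $\overline\Omega$ into $\Theta$. The polynomial decoder

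$$\tilde g=\exp(-t\,\partial_{z_{\nu,i}}\partial_{z_{\nu,j}})\,g$$

has $\tilde F(m,B,\tilde\Sigma)=F(m,B,\tilde\Sigma-tE_{ij})$. This map is injective, so we have a fit.

Suppose $\varphi$ were affine. Replace $\beta$ by $\tau\beta$ with $\tau\ge1$. Then $\tilde\Lambda$ is analytic in $\tau$ and affine near $\tau=1$, hence affine for all such $\tau$. It consists of the regression coefficients of $\Sigma+tE_{ij}/\tau$, so it tends to $\Lambda$ as $\tau\to\infty$. Hence $\tilde\Lambda=\Lambda$.

It follows that $(I-\Lambda)E_{ij}(I-\Lambda)^\top$ is diagonal for an open set of $\Lambda$, and so for all $\Lambda$. For $i\ne j$, this fails at $\Lambda=0$. For $i=j$ with a child $l$, the $(l,i)$ entry is $-2\Lambda_{li}$. In both cases we have a contradiction. □

### B.5 Proof of Thm. 3.3

**Lemma B.5.** *Let $M>D$. For almost every $(\theta_1,\dots,\theta_M)$, the following holds. Whenever $\tilde F_\omega(\tilde\theta_u)=F(\theta_u)$ for all $u$, there are an index $u$ and an analytic map $\varphi$ near $\theta_u$ with $\varphi(\theta_u)=\tilde\theta_u$ and $\tilde F_\omega\circ\varphi=F$.*

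*Proof.* The solutions $(\omega,(\tilde\theta_u),(\theta_u))$ form a real-analytic set. Such a set is a countable union of analytic manifolds (Bierstone and Milman, 1988). By induction on dimension, we may assume that $\omega$ has constant rank on each of them. By Sard's theorem, almost every $(\theta_u)$ is a regular value of the projection from each manifold to $\Theta^M$.

Consider a solution above such a value. Within its manifold, the level set of $\omega$ has codimension at most $D$. The tangent space of this level set therefore projects onto a subspace of $\mathbb R^{Mp}$ of dimension at least $Mp-D>M(p-1)$. Such a subspace projects onto at least one of the $M$ factors. For that factor, the map from the level set to $\theta_u$ is a submersion, and a local section gives $\varphi$. □

*Proof of Thm. 3.3.* We may assume that every $\theta(u)$ lies in $\Theta^\circ$. The map $\varphi$ of Lem. B.5 is then an immersion. Since $\tilde p\le p$, it is a local diffeomorphism. Lems. B.1 and B.2 give the dimensions and the graph.

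Now let $G$ be rigid. By Lem. B.4, $\varphi$ is affine. It remains to show that $\tilde\theta(u)=\varphi(\theta(u))$ for *every* $u$.

Consider all pairs $(\omega,\varphi)$ in which $\tilde F_\omega$ is injective, $\varphi$ is affine of the type in Lem. B.4, and $\tilde F_\omega\circ\varphi=F$ on some nonempty open set. The map $\tilde F_\omega\circ\varphi$ is defined on a set of the form $\{\beta_j>t_j\text{ for all }j\}$. By analyticity, it equals $F$ when all $\beta_j$ are large. Any two such maps therefore agree on their common domain. Choose countably many pairs $(\omega_i,\varphi_i)$ whose domains cover the union of all these domains. This choice does not depend on the screen.

Apply Lem. B.5 to each $\omega_i$, with $D=0$ and $M=1$, and then apply Lem. B.4. For almost every $\theta$, an equality $\tilde F_{\omega_i}(\tilde\theta)=F(\theta)$ implies $\tilde\theta=\varphi'(\theta)$ for some pair $(\omega_i,\varphi')$ as above. Injectivity gives $\varphi'=\varphi_i$ for large $\beta$, and hence everywhere. So for almost every $\theta$ and all $i$,

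$$\tilde F_{\omega_i}(\varphi_i(\theta'))=F(\theta)\quad\Longrightarrow\quad\theta'=\theta.$$

Assume that each $\theta(u)$ has this property. For a given fit, put $\theta'=\varphi^{-1}(\tilde\theta(u))$. This point lies in the $i$-th domain for some $i$, and $\tilde F_{\omega_i}(\varphi_i(\theta'))=\tilde F_\omega(\tilde\theta(u))=F(\theta(u))$. Hence $\theta'=\theta(u)$. Prediction follows as in Thm. 3.2(1). □

### B.6 Proof of Thm. 4.1

Put $\gamma=\varepsilon+\delta/\varepsilon^3$. All bounds below are uniform over the choices made by the estimator.

**Step 1 (comparing the parametrizations).** Let $\Pi$ be a linear left inverse of $DF(0)$. The map $\psi=(\Pi F)^{-1}\circ\Pi\tilde F$ is defined on a fixed ball around $0$ and has bounded $C^4$ norm. It satisfies

$$\psi(\varepsilon\tilde w_u)=\varepsilon w_u+O(\delta).\tag{9}$$

Thus $A=D\psi(0)$ satisfies $A\tilde w_u=w_u+O(\varepsilon)$. The $w_u$ span $\mathbb R^p$, so $A^{-1}$ is bounded. By Asm. 4.1(b), the values of a polynomial of degree at most three at the $\tilde w_u$ then bound its coefficients uniformly.

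The residual $R=\tilde F-F\circ\psi$ has bounded $C^4$ norm and is $O(\delta)$ at the points $\varepsilon\tilde w_u$. Applying the preceding bound to the cubic Taylor polynomial of $w\mapsto R(\varepsilon w)$ gives

$$D^jR(0)=O(\gamma)\quad(j\le3),\qquad R(\varepsilon\tilde w_a+\varepsilon\tilde w_b)=O(\varepsilon^4+\delta).\tag{10}$$

**Step 2 (a linear system for $D^2\psi(0)$).** Identify homogeneous second-order operators with symmetric $p\times p$ matrices. Let $\mathcal J$ be the span of the operators in Eq. (4). For $P\in\mathcal J$ we have $P\tilde F=0$, so

$$-PR=D^2F(\psi)\big[D\psi\,P\,D\psi^\top\big]+DF(\psi)[P\psi].$$

By Asm. 4.1(a), the map $(X\bmod\mathcal J,\,v)\mapsto D^2F(\theta)[X]+DF(\theta)v$ is injective near $\theta=0$, with a left inverse that is $C^1$ in $\theta$. By Eq. (10), the quantities

$$D\psi\,P\,D\psi^\top\bmod\mathcal J\qquad\text{and}\qquad P\psi$$

are $O(\gamma)$ at $0$, and so are their first derivatives.

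We claim that $D^2\psi(0)=O(\gamma)$. We may assume that $\gamma$ is small. The orbit map $A\mapsto A\mathcal JA^\top$ from $\mathrm{GL}_p$ to the Grassmannian has constant rank. On compact sets, the distance from $A$ to the stabilizer of $\mathcal J$ is therefore at most a constant times the distance from $A\mathcal JA^\top$ to $\mathcal J$. After precomposing $\psi$ with an element of the stabilizer, we may assume $A=I+O(\gamma)$.

The symmetric bilinear map $\mathcal H=D^2\psi(0)$ then satisfies the following fixed linear system, up to an error $O(\gamma)$:

$$\mathcal H[P]=0,\qquad \mathcal H(X,\cdot)\,P+P\,\mathcal H(X,\cdot)^\top\in\mathcal J\qquad(P\in\mathcal J,\ X\in\mathbb R^p).\tag{11}$$

The claim follows once we show that this system has only the zero solution.

**Step 3 (the system is injective).** Let $\mathcal H$ solve Eq. (11). For nonzero $\xi\in\mathbb R^r$ and $y\in\mathbb R^{k+1}$, put $Q(X,Y)=\xi^\top\mathcal H(X,Y)y$. The space $\mathcal J$ is spanned by the operators

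$$P=\partial_{vw^\top}\partial_{v'w'^\top}-\partial_{vw'^\top}\partial_{v'w^\top},$$

whose symbols vanish at the covector $\xi y^\top$.

The first condition in Eq. (11), together with the symmetry of $Q$, makes $Q(vw^\top,v'w'^\top)$ symmetric in $(v,v')$ and, separately, in $(w,w')$. Evaluate the second condition at $\xi y^\top$, with $v\perp\xi$, $w\perp y$, $v'=\xi$ and $w'=y$. Only one term survives, and it gives $Q(X,vw^\top)=0$ for all $X$.

Fix $w\perp y$ and any $w'$. The symmetric form $(v,v')\mapsto Q(vw^\top,v'w'^\top)$ vanishes for $v\perp\xi$, so it is a multiple of $\xi\xi^\top$. It also depends linearly on $\xi$. For independent $\xi_1,\xi_2$, the matrices

$$\xi_1\xi_1^\top,\qquad\xi_2\xi_2^\top,\qquad(\xi_1+\xi_2)(\xi_1+\xi_2)^\top$$

are independent. Since $r\ge2$, the form is zero.

Consequently, for any $v$ and $v'$, the symmetric form in $(w,w')$ vanishes for $w\perp y$. It is a multiple of $yy^\top$ and is linear in $y$. Since $k+1\ge2$, the same argument shows that it is zero. Hence $\mathcal H=0$.

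**Step 4 (upper bound).** Return to the original $\psi$. Taylor's theorem, Eq. (9) and $D^2\psi(0)=O(\gamma)$ give

$$\psi(\varepsilon\tilde w_a+\varepsilon\tilde w_b)=\varepsilon w_a+\varepsilon w_b+O(\varepsilon^2\gamma).$$

Together with Eq. (10), this bounds the prediction error by $O(\varepsilon^2\gamma)=O(\varepsilon^3+\delta/\varepsilon)$.

**Step 5 (lower bound).** Put $q(\theta,\theta')=\mathbb E[(\theta\mathbf y)_1(\theta'\mathbf y)_1]$, and fix a unit direction $e$. The decoder

$$g'=g-t\,(z_{\nu,1}^2-\mathbb En_1^2)\,\partial_eF(0)$$

has pseudobulk map $F'(\theta)=F(\theta)-t\,q(\theta,\theta)\,\partial_eF(0)$. Give it the parameters $\theta'(u)=\varphi(\theta(u))$, where $\varphi(\theta)=\theta+t\,q(\theta,\theta)e$. Then

$$F'(\varphi(\theta))=F(\theta)+O(t\|\theta\|^3).$$

Take $t=c_0\min\{1,\delta/\varepsilon^3\}$ with $c_0$ small. The new model satisfies Asm. 4.1, and its screen means are within $\delta$ of the true ones. On the other hand,

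$$\theta'(a)+\theta'(b)=\varphi(\varepsilon w_a+\varepsilon w_b)-2t\varepsilon^2q(w_a,w_b)\,e.$$

The two means under $\{a,b\}$ therefore differ by $2t\varepsilon^2q(w_a,w_b)\,\partial_eF(0)+O(t\varepsilon^3)$. Since $q(w_a,w_b)\ne0$ and $\partial_eF(0)\ne0$, this difference has norm at least $c\min\{\varepsilon^2,\delta/\varepsilon\}$. □
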